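# Top-Down Boosting Obeys a Cubic Law: The Optimal Size of Decision Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down decision tree learners turn weak hypotheses of advantage $\gamma$ into a classifier of error $\varepsilon$, but the tree may need size exponential in $1/\gamma^2$. Merging leaves produces a decision graph and lowers the size to $O(\gamma^{-4}\log^2(1/\varepsilon))$. The standard lower bound for boosting is only $\Omega(\gamma^{-2}\log(1/\varepsilon))$. We close this gap for boosters that give each node its own weak hypotheses. The optimal size is
$$\Big(\frac{27}{512}+o(1)\Big)\frac{\ln^2(1/\varepsilon)}{\gamma^3}\qquad\text{as }\gamma,\varepsilon\to0 .$$
The lower bound holds for graphs of any shape. It follows from a second-order inequality for the Bayes risk curve. The matching construction is a random walk confined to a diamond, in which each node randomizes between two weak hypotheses. With deterministic nodes, greedy splitting and merging attains the optimal order under the square-root criterion, and the optimal dependence on $\gamma$ under the entropy and Gini criteria. Our bounds also give the asymptotic size of the smallest read-once branching program for the coin problem.

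## 1 Introduction

CART and C4.5 grow a classifier by repeatedly splitting the data with the test that most reduces an impurity (Breiman et al. 1984; Quinlan 1993). Kearns and Mansour (1999) proved that this procedure is a boosting algorithm. If some test always has advantage $\gamma$ over random guessing, then a suitable impurity reaches error $\varepsilon$ with $(1/\varepsilon)^{O(1/\gamma^2)}$ nodes. For trees, an exponent of order $1/\gamma^2$ cannot be avoided.

The exponential cost disappears once leaves may be merged. Mansour and McAllester (2002) obtained decision graphs with $O(\gamma^{-4}\log^2(1/\varepsilon))$ nodes, and martingale boosting gives the same bound (Long and Servedio 2005). Boosters of this kind can be made to tolerate random classification noise, which defeats voting boosters based on convex potentials (Kalai and Servedio 2005; Long and Servedio 2010). They call the weak learner at every node, so the size of the graph also governs the cost of training.

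How many nodes are necessary? To our knowledge, the only lower bound stated for this problem is the general bound of $\Omega(\gamma^{-2}\log(1/\varepsilon))$ weak hypotheses (Freund 1995). It is the square root of the upper bound.

We show that neither bound is tight. The squared logarithm is necessary, and the correct power of $1/\gamma$ is three. Our contributions are the following.

- We prove a lower bound for every acyclic graph whose nodes observe independent noisy copies of the label. The sum of the cubes of the nodes' strengths must be at least of order $\log^2(1/\varepsilon)$.
- We construct a booster that matches the resulting size bound, including its leading constant $27/512$.
- We show that one deterministic merging rule gives size proportional to $\gamma^{-3}$ for each of the three splitting criteria studied by Kearns and Mansour.

## 2 Related Work

**Decision Trees as Boosters.** Kearns and Mansour (1999) proved tree-size bounds of $(1/\varepsilon)^{O(1/(\gamma^2\varepsilon^2))}$ for Gini, $(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$ for entropy, and $(1/\varepsilon)^{O(1/\gamma^2)}$ for their square-root criterion. Later work treats many classes (Choromanska, Choromanski, and Bojarski 2016), privacy (Nock and Henecka 2020), and adversarial noise (Blanc et al. 2022). We use the Kearns–Mansour estimate of the gain of one split, and we allow branches to share nodes.

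**Boosting with Decision Graphs.** Alternating splits with merges is due to Mansour and McAllester (2002). Kalai (2004) grew regression graphs under squared loss and already used the fact that the cost of a merge is quadratic in the difference of the merged predictions. His guarantees are polynomial in $1/\varepsilon$. Our Theorem 4 combines these ideas on a grid of log-odds. Long and Servedio (2005) introduced the random-walk view, two-sided advantage, and randomized nodes. Our Theorem 3 changes the region in which their walk moves and avoids the factor of two they lose in obtaining two-sided advantage. The converging boundaries of our region are those of Anderson's (1960) sequential test.

**Amplification and the Coin Problem.** Moore and Shannon (1956) bounded the size of a reliable relay network by a product of the logarithms of its two error probabilities. Their bound does not diverge as $\gamma\to0$. For read-once formulas, the optimal exponent of $1/\gamma$ is about $3.27$ (Valiant 1984; Boppana 1989).

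The closest lower bounds concern the width of read-once branching programs that distinguish two biased coins (Brody and Verbin 2010; Braverman, Garg, and Woodruff 2020). For length $n$ and bias $n^{-c}$, Braverman, Garg, and Zamir (2021) showed that logarithmic width suffices when $c<1/3$, while polynomial width is needed when $c>1/3$. The exponent three thus already appears in their threshold. Our Theorem 1 implies the explicit width bound $\Omega(n^{3c-1})$. It also covers unlayered graphs and gives the sharp dependence of the size on the error.

## 3 Preliminaries

Let $X$ be a finite set, $f:X\to\{0,1\}$ a target, and $P$ a distribution on $X$. Following Kearns and Mansour, we assume that probabilities under $P$ are computed exactly. This is the case when $P$ is the empirical distribution of a training set.

**Definition 1 (Weak Learner).** Given any distribution $Q$ on $X$, a $\gamma$-weak learner returns some $h:X\to\{0,1\}$ with $Q(h\ne f)\le\frac12-\gamma$. Its answers are otherwise arbitrary and may depend on earlier calls.

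**Definition 2 (Decision Graph).** A decision graph is a directed acyclic graph with a root and two sinks, labelled $0$ and $1$. Every internal node has a test and two outgoing edges, one for each outcome. A *deterministic* node has a fixed test. A *randomized* node draws its test from a finite list, using fresh randomness. The *size* is the number of internal nodes. The *error* is the probability that $x\sim P$ reaches the sink $1-f(x)$.

**Definition 3 (Graph Booster).** A graph booster calls the weak learner on distributions of its choice, with the number of calls bounded by some function of $\gamma$ and $\varepsilon$. It outputs a decision graph of error at most $\varepsilon$ whose tests are the returned hypotheses. The answer to each call is used at no more than one node.

Let $S^*(\gamma,\varepsilon)$ be the smallest size that a graph booster can guarantee over all $X,f,P$ and all $\gamma$-weak learners. Let $S^*_{\det}(\gamma,\varepsilon)$ be the same quantity when all nodes must be deterministic.

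Definition 3 includes the boosters of Mansour and McAllester and of Long and Servedio. It places no restriction on the shape of the graph or on the order in which it is built.

**Definition 4 (Coin Graph).** A coin graph has the shape of a decision graph, but each node $v$ observes its own random bit. Given a label $y\in\{0,1\}$, the bits are independent. The bit at $v$ equals $1$ with probability $a_v\in(0,1)$ if $y=1$, and with probability $b_v\in(0,1)$ if $y=0$. The *strength* of $v$ is
$$\Delta_v=\frac12\left|\ln\frac{a_v(1-b_v)}{b_v(1-a_v)}\right| .$$

A read-once branching program that distinguishes coins of bias $\frac12\pm\gamma$ is a coin graph in which every node has strength
$$\Delta(\gamma)=\ln\frac{1+2\gamma}{1-2\gamma}=4\gamma+O(\gamma^3).$$

## 4 Theoretical Analysis

We first prove the lower bound for coin graphs and transfer it to boosting. We then give the matching construction, and finally turn to greedy splitting. All proofs are in Appendix A.

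### 4.1 Notations

Unless stated otherwise, $\gamma,\varepsilon\in(0,\frac14]$ and $\ell=\ln(1/\varepsilon)$.

**Error Probabilities** ($\alpha_v,\beta_v$). Start a walk at node $v$ of a coin graph. Then $\alpha_v$ is the probability that it reaches sink $1$ when $y=0$, and $\beta_v$ is the probability that it reaches sink $0$ when $y=1$. We omit the subscript at the root.

**Risk Curve** ($F_v$). For $\lambda\in\mathbb R$, let
$$F_v(\lambda)=-\ln\big(\alpha_ve^{\lambda}+\beta_ve^{-\lambda}\big).$$
This is the negative logarithm of the risk at $v$ when the two kinds of error have weights $e^{\lambda}$ and $e^{-\lambda}$.

**Impurity** ($G$). A cell is a set of examples. It has a mass $w$ and a fraction $q$ of positive labels, and its impurity is $wG(q)$. We consider three criteria:
$$\sqrt{q(1-q)}\ \ \text{(square root)},\qquad -q\ln q-(1-q)\ln(1-q)\ \ \text{(entropy)},\qquad q(1-q)\ \ \text{(Gini)}.$$
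The *gain* of a split is the decrease in total impurity.

### 4.2 The Cubic Lower Bound

**Theorem 1.** *Consider a coin graph of size $S$. Let $L>0$ satisfy one of the following conditions:*

- *$\alpha+\beta\le e^{-L}$;*
- *$\alpha,\beta<\frac12$ and $L^2\le\ln\frac1{2\alpha}\,\ln\frac1{2\beta}$.*

*Then*
$$\sum_v\Delta_v^3\ \ge\ \frac{3L^3}{L+4}.\tag{1}$$
*If every node has strength at most $\Delta$, then also*
$$S\ \ge\ \frac{27}{8\Delta^3(1+\Delta)^2}\cdot\frac{L^3}{L+4}.\tag{2}$$

The proof adds the nodes one at a time, starting from the sinks, and follows the upper envelope of their risk curves. Small error at the root forces the area under this envelope to grow by at least $L^2/2$. One node raises the envelope only on an interval of length $\Delta_v$. A steep rise can add much area on such an interval, but the squared slopes of all the rises have a bounded total. These facts give (1). The sharper constant in (2) comes from one further observation: on average, a node removes at most two corners of the envelope.

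A weak learner can answer every call with a new noisy copy of the label. This transfers the bound to boosting.

**Theorem 2.** *With $\Delta=\Delta(\gamma)$ and $L=\ln\frac1{2\varepsilon}$,*
$$S^*(\gamma,\varepsilon)\ \ge\ \frac{27}{8\Delta^3(1+\Delta)^2}\cdot\frac{L^3}{L+4}.$$

### 4.3 A Matching Construction

A test has *two-sided advantage* $\eta$ at a node if, for each label, it is correct with probability at least $\frac12+\eta$ on the examples with that label that reach the node. For $\eta\in(0,\frac14]$, set
$$\theta=\frac{8\eta}3,\qquad g=2\eta\theta-\frac{\theta^2}2=\frac{16\eta^2}9,\qquad M=\ell+\ln(\ell+1)+3 .$$

The *diamond graph* is defined on pairs of integers $(t,s)$ with $t\ge0$ and $s\equiv t\pmod 2$. A pair is *admissible* if $\theta|s|\le\theta+gt$, and *terminal* if $\theta|s|\ge M-gt$.

- The internal nodes are the admissible pairs that are not terminal. The root is $(0,0)$.
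- At $(t,s)$, outcome $1$ proposes $(t+1,s+1)$ and outcome $0$ proposes $(t+1,s-1)$. If the proposal is not admissible, the walk takes the other of these two moves.
- A terminal pair is identified with sink $1$ if $s>0$, and with sink $0$ otherwise.

**Theorem 3.** *If every test has two-sided advantage $\eta$, the diamond graph has error at most $\varepsilon$ on each class and size at most $27(M+3)^2/(512\eta^3)$. Moreover,*
$$S^*(\gamma,\varepsilon)\ \le\ \frac{27}{512}\cdot\frac{\big(\ell+\ln(\ell+1)+7\big)^2}{\gamma^3}.\tag{3}$$
*The booster attaining (3) makes $O(\log(\ell/\gamma))$ calls per node, and each node randomizes between at most two hypotheses.*

The diamond contains about $M^2/(4g\theta)$ nodes. The usual Chernoff parameter $\theta=2\eta$ maximizes $g$, and so minimizes the depth, but it gives the size constant $1/16$. The value $\theta=8\eta/3$ maximizes $g\theta$ and gives $27/512$.

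### 4.4 Greedy Splitting with Deterministic Nodes

The following algorithm needs no randomization and makes one call per node.

**Algorithm 1 (Split and Merge).** Start with the single cell $X$ and repeat the following steps $T$ times.

1. Send each cell with $\min(q,1-q)\le\varepsilon/2$ to the sink of its majority label. Send cells of mass zero to either sink.
2. Group the other cells by the value of $\big\lfloor\frac1{2\gamma}\ln\frac q{1-q}\big\rfloor$, and merge each group into one new node.
3. At each new node, call the weak learner on the distribution of the examples there, reweighted to give each label mass $\frac12$. Split the node with the returned hypothesis, or with any test of at least the same gain. The resulting parts are the new cells.

At the end, send every remaining cell to the sink of its majority label.

Step 3 allows the usual greedy rule, which takes the test of largest gain in a class containing the weak hypotheses.

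**Theorem 4.** *With $T$ as in the table, Algorithm 1 has error at most $\varepsilon$ and size at most $T\big(\gamma^{-1}\ln(2/\varepsilon)+2\big)$.*

| Criterion | $T$ | Size |
|---|---|---|
| Square root | $\lceil \ell/\gamma^2\rceil$ | $O(\gamma^{-3}\ell^2)$ |
| Entropy | $\lceil \ell(\ell+2)/(2\gamma^2)\rceil$ | $O(\gamma^{-3}\ell^3)$ |
| Gini | $\lceil 1/(2\gamma^2\varepsilon)\rceil$ | $O(\gamma^{-3}\ell/\varepsilon)$ |

A split gains an amount of order $\gamma^2$ times a local curvature term. A merge loses the same curvature term times the square of the grid spacing. A spacing of order $\gamma$ is therefore fine enough.

### 4.5 The Optimal Size

**Theorem 5.** *Uniformly over $\gamma,\varepsilon\in(0,\frac14]$, both $S^*$ and $S^*_{\det}$ are $\Theta(\gamma^{-3}\ell^2)$. Furthermore,*
$$S^*(\gamma,\varepsilon)=\frac{27}{512}\cdot\frac{\ell^2}{\gamma^3}\left(1+O\Big(\gamma+\frac{\ln(\ell+1)}{\ell}\Big)\right).$$
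*The same formula gives the minimum size of a deterministic read-once branching program that distinguishes coins of bias $\frac12\pm\gamma$ with both error probabilities at most $\varepsilon$.*

## 5 Conclusion and Discussion

We have determined the size of the decision graph that a booster must build when every node has its own weak hypotheses. The answer is cubic in $1/\gamma$ and quadratic in $\log(1/\varepsilon)$, with leading constant $27/512$.

The lower bound needs some restriction on reuse. Its proof applies whenever no hypothesis is read twice along a path. With unrestricted rereading, a majority of $n=O(\gamma^{-2}\ell)$ weak hypotheses can be evaluated by a graph of size $O(n\log^3n)$ (Freund 1995; Sinha and Thathachar 1997).

Two questions remain. We do not know the leading constant of $S^*_{\det}$, which our bounds place between $27/512$ and $1$. We also do not know whether the dependence on $\varepsilon$ in the entropy and Gini rows of Theorem 4 is the best possible for those criteria.

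## A Proof

**Theorem 1 (restated).** *Under either condition on $L$, a coin graph satisfies (1). If all strengths are at most $\Delta$, it also satisfies (2).*

*Proof.* **Step 1: the envelope.** Sink $1$ has error probabilities $(1,0)$ and sink $0$ has error probabilities $(0,1)$. If outcomes $1$ and $0$ at $v$ lead to $v_1$ and $v_0$, then
$$\alpha_v=b_v\alpha_{v_1}+(1-b_v)\alpha_{v_0},\qquad \beta_v=a_v\beta_{v_1}+(1-a_v)\beta_{v_0}.\tag{4}$$
By induction $\alpha_v+\beta_v>0$, so $\phi_v(\lambda)=\alpha_ve^\lambda+\beta_ve^{-\lambda}$ is positive. Since $|\phi_v'|\le\phi_v$ and $\phi_v''=\phi_v$, the curve $F_v=-\ln\phi_v$ satisfies
$$|F_v'|\le1,\qquad F_v''=(F_v')^2-1 .\tag{5}$$

List the internal nodes as $u_1,\dots,u_S$, with children before parents. Define
$$\Phi_0(\lambda)=|\lambda|,\qquad \Phi_i=\max(\Phi_{i-1},F_{u_i}),\qquad d_i=\Phi_i-\Phi_{i-1}\ge0 .$$
Here $\Phi_0$ is the maximum of the risk curves of the two sinks. Each $\Phi_i$ is $1$-Lipschitz.

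In the variable $z=e^{2\lambda}$, we have $e^\lambda\phi_v=\alpha_vz+\beta_v$. Hence $e^{\lambda-\Phi_i}$ is a minimum of finitely many affine functions of $z$, so it is concave and piecewise affine. We call its breakpoints the *corners* of $\Phi_i$. The set where an affine function lies strictly below a concave function is convex. Therefore $I_i=\{\lambda:d_i(\lambda)>0\}$ is an open interval, possibly empty.

**Step 2: the interval $I_i$ has length at most $\Delta_{u_i}$.** Write $v=u_i$, $a=a_v$ and $b=b_v$. After exchanging the two outcomes if necessary, we may assume $a\ge b$. Put
$$Y=(\alpha_{v_1}-\alpha_{v_0})e^\lambda,\qquad Z=(\beta_{v_0}-\beta_{v_1})e^{-\lambda}.$$
By (4),
$$\phi_v-\phi_{v_1}=-(1-b)Y+(1-a)Z,\qquad \phi_v-\phi_{v_0}=bY-aZ .$$
Both children are already included in $\Phi_{i-1}$, so both differences are negative on $I_i$. That is,
$$\frac{1-a}{1-b}\,Z<Y<\frac ab\,Z .$$
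Since $a\ge b$, this forces $Z>0$ and then $Y>0$. The ratio $Y/Z$ is a positive constant times $e^{2\lambda}$. So $2\lambda$ is confined to an interval of length $\ln\frac{a(1-b)}{b(1-a)}=2\Delta_v$, as claimed.

In particular, $d_i$ vanishes at the endpoints of $I_i$, and each $\Phi_i$ equals $|\lambda|$ outside a bounded set.

**Step 3: the area.** Define
$$\mathcal A=\int_{\mathbb R}(\Phi_S-|\lambda|)\,d\lambda=\sum_i\int d_i,\qquad L_*=\sqrt{2\mathcal A},\qquad m=\Phi_S(0).$$
The Lipschitz property gives $\Phi_S\ge m-|\lambda|$. Hence $\mathcal A\ge\int(m-2|\lambda|)_+\,d\lambda=m^2/2$, which means $m\le L_*$.

We claim that $L_*\ge L$. If $\alpha+\beta\le e^{-L}$, then $m\ge L$ and the claim follows. Under the second condition, both sinks are reachable, so $\alpha,\beta>0$. Put $A=\ln\frac1{2\alpha}$ and $B=\ln\frac1{2\beta}$. The risk curve of the root is at least $\min(A-\lambda,B+\lambda)$. So the region between $|\lambda|$ and $\Phi_S$ contains the rectangle
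$$\{(\lambda,h):\ 0\le h+\lambda\le A,\ \ 0\le h-\lambda\le B\}.$$
Its area is $AB/2\ge L^2/2$, which proves the claim.

**Step 4: the total squared slope.** Let $J_i=\int_{\mathbb R}\big(1-(\Phi_i')^2\big)$. This is finite, and $J_0=0$. On $I_i$ we have $\Phi_i=F_{u_i}$ and $\Phi_{i-1}=F_{u_i}-d_i$. Integration by parts and (5) give
$$J_i-J_{i-1}=\int_{I_i}\big((d_i')^2-2F_{u_i}'d_i'\big)=\int_{I_i}(d_i')^2+2\int_{I_i}F_{u_i}''\,d_i\ \ge\ \|d_i'\|^2-2\int d_i ,$$
where $\|\cdot\|$ is the $L^2$ norm.

For $\lambda>0$, use $1-(\Phi_S')^2\le2(1-\Phi_S')$ together with $\int_0^\infty(1-\Phi_S')=m$. The symmetric estimate holds for $\lambda<0$. Thus $J_S\le4m\le4L_*$. Summing over $i$ yields
$$\sum_i\|d_i'\|^2\ \le\ 2\mathcal A+J_S\ \le\ L_*^2+4L_* .\tag{6}$$

**Step 5: proof of (1).** For nonempty $I_i$, let $\chi_i(\lambda)$ be $\lambda$ minus the midpoint of $I_i$, regarded as a function on $I_i$. Then $\|\chi_i\|^2=|I_i|^3/12$. Integration by parts and Step 2 give
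$$\int d_i=-\langle\chi_i,d_i'\rangle\le\sqrt{\Delta_{u_i}^3/12}\ \|d_i'\| .$$
By Cauchy–Schwarz and (6),
$$\frac{L_*^4}4=\mathcal A^2\le\frac1{12}\Big(\sum_v\Delta_v^3\Big)(L_*^2+4L_*).$$
This is (1) with $L_*$ in place of $L$. The function $x^3/(x+4)$ is increasing for $x>0$, so (1) follows.

**Step 6: proof of (2).** Let $k_i$ be the number of corners of $\Phi_{i-1}$ inside $I_i$. Passing to $\Phi_i$ removes these corners and creates at most two, at the endpoints of $I_i$. The envelope $\Phi_0$ has one corner. The envelope $\Phi_S$ has at least one, since it agrees with different sinks at the two ends of the line. Therefore
$$\sum_ik_i\le2S .\tag{7}$$

Fix $i$ with $I_i$ nonempty. The $k_i$ corners cut $I_i$ into pieces of lengths $s_0,\dots,s_{k_i}$. Let $\Pi$ be the orthogonal projection of $L^2(I_i)$ onto the functions that are constant on each piece. By convexity of the cube,
$$\|\Pi\chi_i\|^2=\frac{|I_i|^3-\sum_js_j^3}{12}\le\frac{\Delta^3}{12}\,\rho_i^2,\qquad\text{where }\ \rho_i=\sqrt{1-\frac1{(k_i+1)^2}} .$$

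On each piece, $d_i=F_{u_i}-F_v$ for a single earlier node or sink $v$. By (5), $d_i''=(F_{u_i}'+F_v')\,d_i'$ there, so $|d_i''|\le2|d_i'|$. The Poincaré–Wirtinger inequality states that a smooth function $h$ with mean $\bar h$ on an interval of length $s$ satisfies $\|h-\bar h\|\le(s/\pi)\|h'\|$. Applying it to $d_i'$ on each piece gives
$$\|d_i'-\Pi d_i'\|\le\frac{2\Delta}\pi\|d_i'\| .$$
Since $\|\chi_i-\Pi\chi_i\|^2\le\Delta^3/12$, it follows that
$$\int d_i=-\langle\Pi\chi_i,d_i'\rangle-\langle\chi_i-\Pi\chi_i,\ d_i'-\Pi d_i'\rangle\le\sqrt{\frac{\Delta^3}{12}}\Big(\rho_i+\frac{2\Delta}\pi\Big)\|d_i'\| .\tag{8}$$
When $I_i$ is empty, the resulting bound holds trivially with $k_i=\rho_i=0$.

The function $k\mapsto1-(k+1)^{-2}$ is concave and increasing, so (7) gives $\sum_i\rho_i^2\le\frac89S$. By Minkowski's inequality,
$$\sum_i\Big(\rho_i+\frac{2\Delta}\pi\Big)^2\le S\Big(\sqrt{\tfrac89}+\frac{2\Delta}\pi\Big)^2\le\frac89S(1+\Delta)^2 .$$
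Now sum (8) over $i$, and apply Cauchy–Schwarz and (6):
$$\frac{L_*^4}4\le\frac{2}{27}\,\Delta^3(1+\Delta)^2\,S\,(L_*^2+4L_*).$$
Rearranging and using $L_*\ge L$ proves (2). ∎

**Theorem 2 (restated).** *$S^*(\gamma,\varepsilon)$ is at least the right side of (2) with $\Delta=\Delta(\gamma)$ and $L=\ln\frac1{2\varepsilon}$.*

*Proof.* Consider a graph booster that makes at most $N$ calls and guarantees size at most $S$. Fix $\gamma'\in(\gamma,\frac12)$ and $\varepsilon'\in(\varepsilon,\frac12)$.

Let $P'$ be the following distribution on strings $(y,x_1,\dots,x_n)$. The bit $y$ is uniform. Given $y$, each $x_j$ independently equals $y$ with probability $\frac12+\gamma'$. Let $X$ be the set of strings in which at least $(\frac12+\gamma)n+N$ of the $x_j$ equal $y$. By the law of large numbers, we can choose $n$ so large that $P'(X)\ge1-(\varepsilon'-\varepsilon)$. Let $P$ be $P'$ conditioned on $X$, and let $f$ be the coordinate $y$.

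Suppose fewer than $N$ of the coordinates $x_j$ have been returned so far. At every point of $X$, at least a $\frac12+\gamma$ fraction of the remaining coordinates equal $f$. By averaging, for every distribution $Q$ on $X$, some remaining coordinate has error at most $\frac12-\gamma$ under $Q$. The weak learner returns such a coordinate. It is thus a valid $\gamma$-weak learner that never repeats a coordinate.

Distinct nodes of the output graph therefore use disjoint sets of coordinates. Run this graph on $P'$. Given $y$, the outcomes at its nodes are independent, and each equals $y$ with probability $\frac12+\gamma'$. This is true of randomized nodes as well. So the graph is a coin graph in which every node has strength $\Delta(\gamma')$.

Its error under $P'$ is at most $\varepsilon+1-P'(X)\le\varepsilon'$, and hence $\alpha+\beta\le2\varepsilon'$. Apply (2) with $L=\ln\frac1{2\varepsilon'}$, and let $\gamma'\downarrow\gamma$ and $\varepsilon'\downarrow\varepsilon$. ∎

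**Theorem 3 (restated).** *With two-sided advantage $\eta$, the diamond graph has error at most $\varepsilon$ on each class and size at most $27(M+3)^2/(512\eta^3)$. A booster with $O(\log(\ell/\gamma))$ calls and at most two hypotheses per node attains (3).*

*Proof.* A proposal can be inadmissible only if $s\ne0$ and the move increases $|s|$. The other move then decreases $|s|$ and is admissible. So the graph is well defined.

**Step 1: size.** Every internal node has $t<M/g$ and $|s|\le1+\min(gt,M-gt)/\theta$. The parity of $s$ is fixed by $t$, so layer $t$ has at most $2+\min(gt,M-gt)/\theta$ nodes. The sum of a nonnegative unimodal function over the integers is at most its integral plus its maximum. The size is therefore at most
$$\frac1\theta\Big(\frac{M^2}{4g}+\frac M2\Big)+2\Big(\frac Mg+1\Big)=\frac{27M^2}{512\eta^3}+\frac{3M}{16\eta}+\frac{9M}{8\eta^2}+2 .$$
For $\eta\le\frac14$, the two middle terms sum to at most $150M/(512\eta^3)$, and the last term is at most $16/(512\eta^3)$. The total is at most $27(M+3)^2/(512\eta^3)$.

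**Step 2: error.** Consider the examples with label $1$. Assign to the pair $(t,s)$ the value $\xi=\theta s-gt$. The walk starts at $\xi=0$, and each step changes $\xi$ by $\pm\theta-g$. If the walk ends in sink $0$, its final value is at most $-M$.

Define
$$\psi(\xi)=\begin{cases}e^{-\xi}+\xi-1,&\xi\le0,\\ 0,&\xi\ge0.\end{cases}$$
This function is nonnegative and nonincreasing, and $\psi(\xi)\le e^{-\xi}+\xi-1$ for all $\xi$. We claim that, conditional on the label and on reaching an internal node of value $\xi$, the next value $\xi'$ satisfies
$$\mathbb E\,\psi(\xi')\le\psi(\xi)+4g .\tag{9}$$

Suppose first that $\xi<0$. Then $\theta(s+1)<\theta+gt$, and also $-\theta(s+1)\le\theta|s|\le\theta+gt$. So the upward move is admissible, and it is taken with probability at least $\frac12+\eta$. Hoeffding's lemma gives
$$(\tfrac12+\eta)e^{-\theta}+(\tfrac12-\eta)e^{\theta}\le e^{-2\eta\theta+\theta^2/2}=e^{-g}.$$
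Since $\psi$ is nonincreasing,
$$\begin{aligned}\mathbb E\,\psi(\xi')&\le(\tfrac12+\eta)\,\psi(\xi+\theta-g)+(\tfrac12-\eta)\,\psi(\xi-\theta-g)\\&\le e^{-\xi}+\xi+2\eta\theta-g-1=\psi(\xi)+2g .\end{aligned}$$

Suppose next that $\xi\ge0$. Then $\xi'\ge-r$, where $r=\theta+g\le\frac76\theta<1$. Hence
$$\psi(\xi')\le e^r-r-1\le(e-2)r^2\le\theta^2=4g .$$
This proves (9).

Freeze the walk when it terminates, which takes at most $\lceil M/g\rceil$ steps. Average (9) over the nodes of each layer and sum over the layers. This requires no independence between tests. The expected final value of $\psi$ is at most $4g\lceil M/g\rceil\le4M+1$. By Markov's inequality, the error on label $1$ is at most
$$\frac{4M+1}{e^M-M-1}.$$
Since $M\le2\ell+3$, we have $e^M\ge20(\ell+1)/\varepsilon\ge(5M+2)/\varepsilon$. So this ratio is at most $\varepsilon$. For label $0$, repeat the argument with $-s$ in place of $s$.

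**Step 3: obtaining two-sided advantage.** Let $\delta=\gamma/(2(M+4))$ and $\eta=\gamma-\delta$. Choose the tests layer by layer. At a node, let $P_0$ and $P_1$ be the distributions of the examples of each label that reach it. If only one label occurs there, one call suffices. If the node is never reached, the answer to any new call may be used.

Otherwise, for $c\in[0,1]$, let $h_c$ be the answer of the weak learner on $cP_1+(1-c)P_0$. Call $c$ *high* if the error of $h_c$ on $P_1$ exceeds its error on $P_0$, and *low* otherwise. If $1$ is high, then $h_1$ has two-sided advantage $\gamma$. If $0$ is low, the same is true of $h_0$.

In the remaining case, $0$ is high and $1$ is low. Bisection finds a high $c$ and a low $c'$ with $|c-c'|\le\delta$, using $O(\log(1/\delta))$ calls. Some mixture of $h_c$ and $h_{c'}$ has the same error on $P_0$ as on $P_1$. Both hypotheses have error at most $\frac12-\gamma+\delta$ on $cP_1+(1-c)P_0$. So this common error is at most $\frac12-\eta$.

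Finally,
$$\Big(\frac\eta\gamma\Big)^3=\Big(1-\frac1{2(M+4)}\Big)^3\ge\Big(\frac{M+3}{M+4}\Big)^2 .$$
The size is thus at most $27(M+4)^2/(512\gamma^3)$, which is (3). ∎

**Theorem 4 (restated).** *For each of the three criteria, Algorithm 1 with the stated $T$ has error at most $\varepsilon$ and size at most $T(\gamma^{-1}\ln(2/\varepsilon)+2)$.*

*Proof.* Every cell that survives step 1 of the algorithm has log-odds of absolute value less than $\ln(2/\varepsilon)$. Each round therefore creates at most $\gamma^{-1}\ln(2/\varepsilon)+2$ nodes, which gives the size bound.

For the error, put $\sigma=q(1-q)$ and $R(q)=\sigma^2|G''(q)|$. For the square-root, entropy and Gini criteria, $R$ equals $\sqrt\sigma/4$, $\sigma$ and $2\sigma^2$ respectively.

**Step 1: a split gains at least $8\gamma^2R(q)$ per unit mass.** This is the estimate of Kearns and Mansour, which we derive for completeness. At a node, let $a$ and $b$ be the probabilities that the weak hypothesis outputs $1$ given label $1$ and given label $0$. Its advantage on the balanced distribution means $a-b\ge2\gamma$. Let $\tau=qa+(1-q)b$. The three gains per unit mass are
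$$\begin{aligned}
\sqrt\sigma\Big(1-\sqrt{ab}-\sqrt{(1-a)(1-b)}\Big)&\ \ge\ \tfrac12\sqrt\sigma\,(a-b)^2,\\
q\,\mathrm{KL}(a\|\tau)+(1-q)\,\mathrm{KL}(b\|\tau)&\ \ge\ 2\sigma(a-b)^2,\\
\frac{\sigma^2(a-b)^2}{\tau(1-\tau)}&\ \ge\ 4\sigma^2(a-b)^2 .
\end{aligned}$$
The first line uses $\sqrt{ab}+\sqrt{(1-a)(1-b)}\le\sqrt{1-(a-b)^2}$, and the second uses Pinsker's inequality. Each right side equals $2R(q)(a-b)^2\ge8\gamma^2R(q)$.

**Step 2: a merge loses at most $4\gamma^2R(\bar q)$ per unit mass.** Here $\bar q$ is the positive fraction of the merged node, and $\bar\sigma=\bar q(1-\bar q)$. In the log-odds $z=\ln\frac q{1-q}$, we have $dq/dz=\sigma$ and $|d\ln\sigma/dz|\le1$.

The merged cells and $\bar q$ all lie in one interval of length $2\gamma$ in $z$. On this interval, $\sigma$ is within a factor $e^{2\gamma}$ of $\bar\sigma$. The positive fractions of the cells thus span a range of length at most $2\gamma e^{2\gamma}\bar\sigma$, so their mass-weighted variance is at most $\gamma^2e^{4\gamma}\bar\sigma^2$. Also $|G''|\le e^{3\gamma}|G''(\bar q)|$ on the interval, because $|G''|$ is proportional to $\sigma^{-3/2}$, $\sigma^{-1}$ or $1$.

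Expand $G$ around $\bar q$. The first-order terms cancel, so the loss per unit mass is at most $\frac12\gamma^2e^{7\gamma}R(\bar q)\le4\gamma^2R(\bar q)$.

**Step 3: the recursion.** Let $U_t$ be the total impurity of the cells that remain after $t$ rounds and have $\min(q,1-q)>\varepsilon/2$. Let $(w_j,q_j)$ be the nodes into which these cells are merged. Steps 1 and 2 and the concavity of $G$ give
$$U_{t+1}\le U_t-4\gamma^2\sum_jw_jR(q_j),\qquad \sum_jw_jG(q_j)\ge U_t,\qquad U_0\le G(\tfrac12).$$

- For the square-root criterion, $R=G/4$. Hence $U_{t+1}\le(1-\gamma^2)U_t$.
- For entropy, let $\mu=\min(q_j,1-q_j)>\varepsilon/2$. Then $G(q_j)\le\mu\ln(e/\mu)\le2(\ell+2)R(q_j)$. Hence $U_{t+1}\le\big(1-\frac{2\gamma^2}{\ell+2}\big)U_t$.
- For Gini, $R=2G^2$ and $\sum_jw_j\le1$. Cauchy–Schwarz gives $U_{t+1}\le U_t-8\gamma^2U_t^2$, and hence $U_T\le1/(8\gamma^2T)$.

In each case the stated $T$ gives $U_T\le\varepsilon\,G(\frac12)$.

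By concavity, $\min(q,1-q)\le G(q)/(2G(\frac12))$. So the cells counted in $U_T$ contribute at most $\varepsilon/2$ to the error. All other cells sent to a sink are disjoint and have $\min(q,1-q)\le\varepsilon/2$, so together they contribute at most $\varepsilon/2$. ∎

**Theorem 5 (restated).** *Both $S^*$ and $S^*_{\det}$ are $\Theta(\gamma^{-3}\ell^2)$. Both $S^*$ and the minimum read-once size for the coin problem equal $\frac{27}{512}\gamma^{-3}\ell^2\big(1+O(\gamma+\ell^{-1}\ln(\ell+1))\big)$.*

*Proof.* For $\gamma,\varepsilon\le\frac14$, we have $\Delta(\gamma)\le(4\ln3)\gamma$ and $\ln\frac1{2\varepsilon}\ge\ell/2\ge\ln2$. Theorem 2 therefore gives $S^*=\Omega(\gamma^{-3}\ell^2)$.

Algorithm 1, run with the returned hypotheses, is a graph booster with deterministic nodes. Theorem 4 for the square-root criterion gives $S^*\le S^*_{\det}=O(\gamma^{-3}\ell^2)$.

For the leading constant, substitute $\Delta(\gamma)=4\gamma(1+O(\gamma^2))$ and $L=\ell-\ln2$ into Theorem 2, and compare with (3).

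For the coin problem, (2) gives the same lower bound. A fresh coin has two-sided advantage $\gamma$ at every node. So the diamond graph with $\eta=\gamma$ is a deterministic read-once branching program, and Theorem 3 gives the matching upper bound. ∎
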